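# Shortest Path Trees in $n^2/2^{\Omega(\sqrt{\log n})}$ Expected Time, Given a Feasible Dual and Almost Quadratic Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a directed graph with $n$ nodes, real arc lengths and a given dual feasible solution. Pallottino and Scutellà proved that their dual ascent method finds a shortest path tree in $O(n^2)$ time, once the arcs at each node have been sorted. We replace the sorting by a randomized preprocessing which takes $n^{2+o(1)}$ time. After it, a shortest path tree for any root is found in $n^2/2^{\Omega(\sqrt{\log n})}$ expected time. The same bound holds in the amortized sense when each query also places non-negative tolls on all the nodes and changes up to $n^{3/2}$ arcs of the original graph, provided that the given dual solution stays feasible. The answers are always exact. The algorithm avoids reading most arcs by means of lower bounds built from earlier dual solutions.

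**ACM–CR Subject Classification:** G.2.2 Graph algorithms; F.2.2 Nonnumerical algorithms and problems

**Keywords and phrases:** Shortest paths, dual algorithms, reoptimization, online min-plus product

## Introduction

Dual methods for the Shortest Path Tree problem (SPT) are attractive when many related problems must be solved on one network, because the prices found for one problem carry information about the next. With this use in view, Pallottino and Scutellà (1996) introduced the dual ascent scheme *Global_Dual*. Their Theorem 5.1 states that one version of it runs in $O(n^2)$ time, if the backward stars have been sorted beforehand by reduced cost. Later algorithms are much faster on sparse graphs. On dense graphs they still take quadratic time for each tree, since they read every arc.

We show that a stronger preprocessing, which still takes only $n^{2+o(1)}$ time, makes most of this reading unnecessary. For real lengths and a given dual feasible solution, we prove two results.

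- After the preprocessing, a tree for any single root is found in $n^2/2^{\Omega(\sqrt{\log n})}$ expected time (Theorem 5.1 below).
- Suppose that $k$ problems arrive one at a time. Each has its own root, its own non-negative node tolls, and up to $n^{3/2}$ arc changes which preserve dual feasibility. They can all be solved in $n^{2+o(1)}+kn^2/2^{\Omega(\sqrt{\log n})}$ expected time (Theorem 5.2).

The factor saved exceeds every power of $\log n$. We know of no earlier algorithm with such a saving for real lengths and almost quadratic preprocessing. The second result also extends the bound of Larsen and Williams (2017) for online Boolean matrix-vector products to min-plus products over the reals.

The results are asymptotic, and we do not propose the algorithm for practical use. The factor saved is smaller than any power of $n$, so the improvement concerns dense graphs only.

Section 2 states the problem and reviews earlier work. Section 3 constructs the lower bounds. Section 4 describes the algorithm and proves it correct, and Section 5 gives the time analysis and the main theorems.

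## 2. Known algorithms for SPT and its reoptimization

Let $G=(N,A)$ be a directed graph with $n$ nodes, $m$ arcs and real lengths $l$. We are given a dual feasible vector $\pi$, that is, one whose *reduced costs*

$$c(i,j)=l(i,j)+\pi(i)-\pi(j)$$

are non-negative. For non-negative lengths one can take $\pi=0$. Lengths and reduced costs have the same shortest path trees, so we work with $c$. An *instance* consists of:

- a root $r$;
- a *toll* $u(i)\ge 0$ at each node $i$;
- a set $F$ of at most $n^{3/2}$ arcs which are inserted, deleted or given a new length, in such a way that $\pi$ remains feasible.

Changes always refer to $G$, and not to the preceding instance. If $c'$ denotes the reduced costs after the changes, then the cost of $(i,j)$ in the instance is $u(i)+c'(i,j)$. We write $d(j)$ for the distance from $r$ to $j$ under these costs.

Lengths are only added, subtracted and compared, at unit cost. All other computation uses words of $O(\log n)$ bits. The notation $\tilde O$ hides powers of $\log n$.

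Dijkstra's algorithm (1959) solves an instance in $O(m+n\log n)$ time (Fredman&Tarjan, 1987). For sparse graphs this was improved by Duan et al. (2025, 2026) and by Grishin and Zabokritskiy (2026). Changes of root were treated by a dual simplex method in (Florian, Nguyen&Pallottino, 1981), and by precomputed hierarchies in (Pettie, 2004; Orlin&Végh, 2021). None of these methods guarantees $o(m)$ time for a tree.

Matrix multiplication helps in several problems where many roots are given together (Kogan&Parter, 2026; Saha, Xu&Ye, 2026). All distances can now be computed in truly subcubic time (Alman&Vassilevska Williams, 2026), and in $O(n^{2.993})$ time for real lengths (Essayag&Zabokritskiy, 2026). This is far more than our preprocessing time, and a table of distances does not answer instances with tolls.

The closest work to ours is that of Larsen and Williams (2017). They multiply a fixed Boolean matrix by vectors arriving online, in $n^2/2^{\Omega(\sqrt{\log n})}$ amortized time each. We adopt their plan: remember the expensive queries, and use an orthogonal vectors algorithm to list the entries which those queries do not account for. Their analysis rests on the fact that a Boolean entry is accounted for once and for all. A real entry, on the contrary, can be approached from below indefinitely. For real online min-plus products, the best earlier bound known to us saves a logarithmic factor (Cairo, Farina&Rizzi, 2016).

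Other ideas are borrowed as well. Lower bounds from stored distance vectors appear in (Goldberg&Harrelson, 2005), and delayed scanning of sorted stars in (Spira, 1973). Splitting a comparison into a row term and a column term is due to Fredman (1976). The counting step of Lemma 3.4 follows Chan and Williams (2016).

Besides Chernoff bounds, we use three published results.

**(R1)** A $\nu\times\lfloor\nu^{0.1}\rfloor$ matrix and a $\lfloor\nu^{0.1}\rfloor\times\nu$ matrix, with integer entries of $O(\log\nu)$ bits, can be multiplied in $\nu^2(\log\nu)^{O(1)}$ time (Coppersmith, 1982; see also Williams, 2014).

**(R2)** In $(\Delta/\varepsilon)^{O(1)}$ time one can construct a non-empty multiset $B\subseteq\{0,1\}^\Delta$ such that $|\sum_{e\in B}(-1)^{e\cdot z}|\le\varepsilon|B|$ for every non-zero $z\in\{0,1\}^\Delta$ (Naor&Naor, 1993).

**(R3)** Give $n$ elements independent uniform weights in $\{1,\dots,W\}$. Then any fixed non-empty family of subsets has a unique member of least weight with probability at least $1-n/W$ (Mulmuley, Vazirani&Vazirani, 1987).

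To handle missing arcs and ties, we compute with values $a\Lambda+b+a'\iota$, where $a,a'$ are integers and $b$ is real. They are stored as triples and compared lexicographically. Thus $\Lambda$ is infinitely large, and $\iota$ is the least positive value. Each missing or deleted arc, and each loop, receives reduced cost $\Lambda$. From now on all $n^2$ pairs are arcs, and a node whose distance involves $\Lambda$ is reported as unreachable.

Finally, put

$$s=\lceil 2^{\gamma\sqrt{\log n}}\rceil,$$

where $\gamma>0$ is a small absolute constant, fixed in the proof of Lemma 3.4. We assume that $n$ is large. Any fixed power of $\log n$ is $o(s)$, and any fixed power of $s$ is $n^{o(1)}$.

## 3. Lower bounds from earlier dual solutions

Call a matrix $f$ *separable* if $f(i,j)=b(j)-a(i)$ for two vectors $a$ and $b$, by which it is stored. A dual feasible solution gives a separable lower bound on $c$. We shall combine a few such bounds and then round the result upwards.

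The values to which we round are obtained as follows. For a pair of nodes $(v,w)$, called a *pivot*, define the separable matrix

$$\mu_{vw}(i,j)=c(i,w)+c(v,j)-c(v,w).$$

Draw $D=\lceil 40s^{24}\ln n\rceil$ pivots independently and uniformly, and let $M_0$ be the set of their matrices. For a separable $f$, let $E(f)$ be the set of arcs $(i,j)$ such that $f(i,j)\le c(i,j)$, but no $\mu\in M_0$ satisfies

$$f(i,j)\le\mu(i,j)\le c(i,j). \tag{1}$$

We say that $M_0$ is *good* if $|E(f)|\le n^2/s^6$ for every separable $f$.

**Lemma 3.1-** *$M_0$ is good with probability at least $1-n^{-3}$.*

Proof:

Put $\eta=1/(8s^{24})$. For each arc $(i,j)$, list the pivots with $\mu_{vw}(i,j)\le c(i,j)$ in non-increasing order of $\mu_{vw}(i,j)$. If the list has at least $\eta n^2$ members, the sample misses its first $\lceil\eta n^2\rceil$ members with probability at most $(1-\eta)^D\le n^{-5}$. With probability at least $1-n^{-3}$ this happens for no arc. Assume this event, which does not depend on $f$.

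Fix a separable $f$, and write $E=E(f)$ and $\sigma=c-f$. For a given arc, the pivots satisfying (1) form an initial part of its list. Hence each arc of $E$ has fewer than $\eta n^2$ such pivots. The number of quadruples $(i,j,v,w)$ such that $(i,j)\in E$ and $\mu_{vw}$ satisfies (1) is therefore at most $\eta n^4$.

We now bound this number from below. For each ordered pair of nodes $(i,v)$, let

$$W(i,v)=\{j:\ (i,j)\in E,\ (v,j)\in E,\ \sigma(i,j)\ge\sigma(v,j)\}.$$

A node $j$ entered by $e_j$ arcs of $E$ belongs to at least $e_j^2/2$ of these sets. By the Cauchy-Schwarz inequality,

$$\sum_{i,v}|W(i,v)|\ge \frac{|E|^2}{2n}.$$

At least half of the ordered pairs $(j,w)$ of members of $W(i,v)$ satisfy

$$0\le\sigma(i,w)-\sigma(v,w)\le\sigma(i,j)-\sigma(v,j).$$

Since $f$ is separable, we have

$$\mu_{vw}(i,j)-f(i,j)=\sigma(v,j)+\sigma(i,w)-\sigma(v,w).$$

For those pairs the right-hand side lies between $\sigma(v,j)\ge0$ and $\sigma(i,j)$, so (1) holds. Using Cauchy-Schwarz again, we get

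$$\eta n^4\ \ge\ \frac12\sum_{i,v}|W(i,v)|^2\ \ge\ \frac{1}{2n^2}\left(\frac{|E|^2}{2n}\right)^2=\frac{|E|^4}{8n^4}.$$

Thus $|E|\le n^2/s^6$. ♦

The data structure consists of a list $L$ of separable matrices, initially empty, and a set $M$ of separable matrices, initially $M_0$. They define

$$top(i,j)=\max\{q(i,j):q\in L\},$$
$$\theta(i,j)=\min\{\mu(i,j):\ \mu\in M,\ \mu(i,j)\ge top(i,j)\},$$

where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. We use $\theta$ as a lower bound on $c$. The arcs on which it fails form the set of *exceptions*

$$X=\{(i,j):\theta(i,j)>c(i,j)\}.$$

We keep $\theta$ in a table, and $X$ in lists indexed by the tail.

A separable matrix $q$ *hits* an arc if $q(i,j)>\theta(i,j)$. Let $Z(q)$ be the number of arcs which it hits. We call $q$ *admissible* if it exceeds $c$ on at most $2n^{3/2}$ arcs. The structure changes only through the following operation:

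```
offer(q):
    if q is admissible and Z(q) > n²/s⁵ then
        begin
            append q to L;
            if |L| is a multiple of 2s⁵ then M := M₀ ∪ L;
            recompute θ and X
        end.
```

An offer which passes the test is a *store*. The stores are divided into consecutive *epochs* of $2s^5$ stores each, and $M$ changes only at the end of an epoch. The delay forces most stores to make progress (Lemma 3.2). The eventual change of $M$ prevents rounding errors from accumulating (Lemma 3.3).

**Lemma 3.2-** *For every $M_0$ and every sequence of offers, $|L|\le s^{30}$ and $|M|\le s^{30}$.*

Proof:

Fix an arc, and consider the first store of an epoch which hits it. Since $\theta\ge top$, this store raises $top$ on the arc strictly above the values of all the matrices stored before. For the rest of the epoch, $\theta$ on this arc is therefore either $+\infty$ or the value of a member of $M_0$.

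Each further hit in the epoch thus raises $top$ from at most $\mu(i,j)$ to more than $\mu(i,j)$, for some $\mu\in M_0$. As $top$ never decreases, this happens at most once for each $\mu$ in the whole sequence. Hence the first $e$ epochs hit the arc at most $e+D$ times.

On the other hand, $e\ge1$ complete epochs make more than $2en^2$ hits in total. So $2e<e+D$, that is, $e<D$. It follows that $|L|<2s^5D$ and $|M|\le |L|+D$. Both are $O(s^{29}\log n)$. ♦

Consequently all the stores together take $O(n^2s^{60})$ time. A rejected offer takes $O(n^2)$ time.

**Lemma 3.3-** *If $M_0$ is good, then $|X|\le 3n^2/s$ at all times.*

Proof:

If $L$ is empty, then $X\subseteq E(0)$, because $c\ge0$. Otherwise, set aside the arcs on which some member of $L$ exceeds $c$. There are at most $2s^{30}n^{3/2}\le n^2/s$ of them.

On any remaining arc we have $top\le c$. If $top$ is attained there by a matrix from a complete epoch, that matrix belongs to $M$, and so $\theta=top\le c$. If not, $top$ is attained by a matrix $q$ of the current epoch, and $\theta>c$ implies that the arc belongs to $E(q)$. There are fewer than $2s^5$ such matrices, and each contributes at most $n^2/s^6$ arcs. ♦

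Unlike $c$, the matrix $\theta$ has a short description. This allows us to search it without reading all of its entries.

**Lemma 3.4-** *Let $I,J\subseteq N$, and let $f$ be separable, with $+\infty$ allowed in its column vector. The set*

$$P=\{(i,j)\in I\times J:\theta(i,j)<f(i,j)\}$$

*can be listed deterministically in $\tilde O(|I|\,n/s^2+s^2|P|+n^{3/2})$ time.*

Proof:

A pair belongs to $P$ if and only if, for some $\mu\in M$, it passes all the *tests of $\mu$*:

$$f(i,j)>\mu(i,j),\qquad \mu(i,j)\ge q(i,j)\quad\text{for each }q\in L.$$

There are at most $2s^{60}$ tests in all. By separability, each has the form $b(j)>a(i)$ or $b(j)\ge a(i)$.

For each test, sort $J$ by $b$, and cut it into at most $s^{64}$ consecutive buckets of at most $\lceil n/s^{64}\rceil$ nodes. Say that $(i,j)$ *clearly fails* the test if $(i,j')$ fails it for every $j'$ in the bucket of $j$. Call a pair *flagged* if, for some $\mu$, it clearly fails none of the tests of $\mu$.

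Every pair of $P$ is flagged. A flagged pair outside $P$ fails some test without clearly failing it. For a given test and a given $i$, at most one bucket contains both passing and failing nodes. The number of flagged pairs is therefore at most

$$|P|+2s^{60}|I|\lceil n/s^{64}\rceil=|P|+O(|I|\,n/s^4).$$

Cut $J$ into at most $\lceil n/s^2\rceil$ groups of at most $s^2$ nodes. It suffices to decide, for each $i\in I$ and each group $\Gamma$, whether $\{i\}\times\Gamma$ contains a flagged pair. Indeed, checking all such sets against the table of $\theta$ costs $O(s^2|P|+|I|n/s^2)$.

For each $\mu$, define 0/1 vectors $x^\mu(i)$ and $y^\mu(j)$, with one coordinate for each bucket of each test of $\mu$. A coordinate of $x^\mu(i)$ is 1 if the whole bucket fails the test with $i$. A coordinate of $y^\mu(j)$ is 1 if $j$ lies in the bucket. Pad these vectors with zeros to a common dimension $\Delta=s^{O(1)}$, and let $z^\mu(i,j)$ be their coordinatewise product. A pair is flagged exactly when $z^\mu(i,j)=0$ for some $\mu$. We shall compute

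$$C(i,\Gamma)=|\{(\mu,j)\in M\times\Gamma:\ z^\mu(i,j)=0\}|.$$

Take $B$ from (R2) with $\varepsilon=1/(4s^{32})$, so that $|B|=s^{O(1)}$, and put

$$S(i,\Gamma)=\sum_{\mu\in M}\ \sum_{j\in\Gamma}\ \sum_{e\in B}(-1)^{e\cdot z^\mu(i,j)}.$$

Since $|M||\Gamma|\le s^{32}$, the ratio $S(i,\Gamma)/|B|$ is within $1/4$ of $C(i,\Gamma)$. Moreover, $|S(i,\Gamma)|<2^{\lambda-1}$ for an integer $\lambda=O(\log s)$. It is thus enough to find $S$ modulo $2^\lambda$.

For a set $H$ of coordinates, write $x_H$ for the product of the entries of $x$ in $H$. Expand

$$(-1)^{e\cdot z}=\prod_t(1-2e_tx_ty_t).$$

The terms with $\lambda$ or more factors $-2$ vanish modulo $2^\lambda$. Hence

$$S(i,\Gamma)\equiv\sum_{\mu\in M}\ \sum_{|H|<\lambda}\Big[(-2)^{|H|}\,x^\mu_H(i)\sum_{e\in B}e_H\Big]\Big[\sum_{j\in\Gamma}y^\mu_H(j)\Big]\pmod{2^\lambda}.$$

This is a product of two integer matrices with entries of $O(\log s)$ bits. Its inner dimension is at most $s^{30}(\Delta+1)^\lambda=2^{O(\log^2s)}$, where the implied constant is absolute. We fix $\gamma$ so that this dimension is at most $n^{1/20}$.

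The buckets and the two factors are built in $n^{21/20}s^{O(1)}=O(n^{3/2})$ time. Cut the output into square tiles of side $\nu=\lceil\sqrt n\rceil$, and apply (R1) to each tile. This takes $\tilde O((|I|+\nu)n/s^2)$ time. ♦

The procedure of Lemma 3.4 will be called *report*.

## 4. A dual ascent algorithm with deferred scans

Before solving an instance, we add $\xi(i)\iota$ to each toll $u(i)$, where the $\xi(i)$ are independent and uniform in $\{1,\dots,n^6\}$. A tree which is optimal after this perturbation is also optimal without it. From now on $u$ and $d$ refer to the perturbed instance. Put $p(i)=d(i)+u(i)$, and define the *profile* of the instance as the separable matrix

$$q(i,j)=d(j)-p(i)+\iota .$$

**Property 4.1-** *The profile is admissible with probability at least $1-n^{-4}$.*

Proof:

For each $j\ne r$, apply (R3) to the sets of tails of the simple paths from $r$ to $j$ which are shortest before the perturbation. With probability at least $1-n^{-4}$, every one of these families has a unique member of least weight.

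The perturbed costs are positive, so a shortest path visits its nodes in strictly increasing order of distance and is determined by its node set. Hence shortest paths from $r$ are unique, and only $n-1$ arcs satisfy $p(i)+c'(i,j)=d(j)$. On every other arc the left-hand side is larger by at least $\iota$, which gives $q(i,j)\le c'(i,j)$. Therefore $q$ exceeds $c$ on at most $|F|+n-1\le2n^{3/2}$ arcs. ♦

During the preprocessing, each forward star is sorted by $c$ and cut into $g\le s$ consecutive *segments* of at most $\lceil n/s\rceil$ arcs. Let $\rho(i,h)$ be the largest cost in segment $h$ of node $i$, and put $\rho(i,0)=-\infty$. Tolls do not affect this order.

We also need an operation *quantile*$(V,\kappa)$, where $V$ is a list of values accessible by index and $\kappa\ge2$. If $|V|\le3\kappa$, it returns $+\infty$. Otherwise it draws $t=\Theta((|V|/\kappa)\log n)$ random entries and returns the one of rank $\lceil2\kappa t/|V|\rceil$ among them. The call is *accurate* if its result $z$ satisfies the following conditions:

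(i) at most $3\kappa$ entries of $V$ are smaller than $z$;

(ii) if $z\ne+\infty$, at least $\kappa$ entries of $V$ are at most $z$.

Break ties in $V$ by index. By Chernoff bounds, for a suitable constant in $t$, the entry returned has rank between $\kappa$ and $3\kappa$ in $V$ with probability at least $1-n^{-5}$. The call is then accurate.

The algorithm, *Lazy_Dual*, grows a tree whose node set is denoted by $T$. Each $j\notin T$ has a label $\beta(j)$. To *scan* an arc $(i,j)$, with $i\in T$ and $j\notin T$, means to set

$$\beta(j):=\min\{\beta(j),\ p(i)+c'(i,j)\},$$

recording $i$ as the predecessor of $j$ if the label decreases. Scanning an arc whose head is in $T$ has no effect.

Most scans are deferred. A *request* is a set of arcs together with a key. It is either a *row request* $\{i\}\times N$ or a *column request* $I\times\{j\}$, and it is represented in constant space. One binary heap holds the labels and the pending requests.

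Each node $i$ also has a level $h(i)$ and a list $near(i)$. Initially $T$ and the lists are empty, all levels are 0, $\beta(r)=0$, and the other labels are $+\infty$. The following phase is repeated until $T=N$. The table $\theta$ does not change during the run.

*Typical phase of Lazy_Dual*

```
{opening}
K := ∅;
for each i ∉ T do
    begin
        z := quantile((θ(i,j) : j ∉ T), n/s⁴);
        h := the largest index in {0,...,g} with ρ(i,h) < z;
        if h > h(i) then begin h(i) := h; add i to K end
    end;
by one call of report, set for all i ∈ K
    near(i) := {j ∉ T : θ(i,j) < ρ(i,h(i)) + ι};

{growth}
I := ∅;
while |I| < ⌈n/s⁵⌉ and T ≠ N do
    begin
        remove an item of least key from the heap;
        if it is a column request whose head is in T then discard it
        else if it is a request then scan all its arcs
        else begin  {the item is a label β(i)}
            link i to its predecessor (if i ≠ r); add i to T and to I;
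            d(i) := β(i);  p(i) := d(i) + u(i);
            scan the arcs leaving i which belong to X ∪ F,
                or belong to segment h(i)+1, or end in near(i);
            if h(i) < g then
                insert the request {i}×N with key p(i) + ρ(i,h(i)+1)
        end
    end;

{closing, performed if T ≠ N}
for each j ∉ T do z(j) := quantile((p(i)+θ(i,j) : i ∈ I), |I|/s⁴);
by one call of report, find and scan the arcs (i,j)
    with i ∈ I, j ∉ T and θ(i,j) < z(j) − p(i);
for each j ∉ T with z(j) ≠ +∞ do
    insert the request I×{j} with key z(j);
cancel all pending row requests.
```

**Lemma 4.1-** *Whatever the random choices, Lazy_Dual returns a shortest path tree. Moreover, whenever a request is removed from the heap during growth, its key is at most $d(j)$ for every $j\notin T$.*

Proof:

Call $(i,j)$ a *border arc* if $i\in T$ and $j\notin T$. We claim that, before each removal, every border arc either has been scanned or belongs to a pending request of key at most $p(i)+c'(i,j)$.

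Consider a border arc which is not scanned when $i$ is linked. It lies outside $X\cup F$, so $\theta(i,j)\le c(i,j)=c'(i,j)$. If $c(i,j)\le\rho(i,h(i))$, then $j$ would belong to $near(i)$, because $j$ was outside $T$ when that list was built. Hence the arc is in none of the first $h(i)$ segments. It is not in segment $h(i)+1$ either. So $h(i)<g$ and $c(i,j)\ge\rho(i,h(i)+1)$, and the row request has a suitable key.

Suppose that the arc is still an unscanned border arc after the closing of that phase. Then $z(j)\le p(i)+\theta(i,j)\le p(i)+c'(i,j)$, and the column request takes the place of the row request. Apart from this replacement, a request disappears only when all its border arcs are scanned. The claim follows.

We now use induction on the links, the first of which correctly gives $d(r)=0$. Let $\tau$ be the least value of $p(i)+c'(i,j)$ over the border arcs. Every path from $r$ to a node outside $T$ contains a border arc, and costs are non-negative. Thus $d(j)\ge\tau$ for every $j\notin T$.

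By the claim, the least key in the heap is at most $\tau$. This proves the assertion on requests. If the least key is a label, then $\beta(j)\le\tau\le d(j)$. A finite label is the cost of a path, so $\beta(j)=d(j)$ and the link is correct. ♦

The prices $\min\{d(j),\tau\}$ are dual feasible for the instance, never decrease, and are tight on the tree. Thus *Lazy_Dual* implicitly performs the dual ascent which Pallottino and Scutellà call *classic_reprice*. The saving lies in the way the next arc is found.

**Lemma 4.2-** *If all calls of quantile are accurate, the requests scan at most $3s^4Z(q)$ arcs in total, where $q$ is the profile of the instance.*

Proof:

A row request for $i$ can be executed only in the phase in which $i$ is linked. Let $z$ be the value computed for $i$ at the opening of that phase. Since $h(i)<g$, we have $z\le\rho(i,h(i)+1)$.

By (ii), at least $n/s^4$ nodes $j$ which were then outside $T$ satisfy $\theta(i,j)\le z$. A phase links at most $\lceil n/s^5\rceil$ nodes, so at least $n/(2s^4)$ of them are still outside $T$ when the request is executed. For each of these, Lemma 4.1 gives

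$$\theta(i,j)\le\rho(i,h(i)+1)\le d(j)-p(i)<q(i,j).$$

The $n$ scans can therefore be charged to at least $n/(2s^4)$ hits in row $i$. Each row has at most one request, so the row requests scan at most $2s^4Z(q)$ arcs.

Suppose next that a column request $I\times\{j\}$ is executed. Then $j\notin T$, and so $z(j)\le d(j)$. By (ii), at least $|I|/s^4$ nodes $i\in I$ satisfy $p(i)+\theta(i,j)\le d(j)$, and $q$ hits each of the corresponding arcs. Distinct column requests are disjoint, so they scan at most $s^4Z(q)$ arcs. ♦

## 5. Shortest path trees in less than quadratic time

We first bound the time of one run. The changes in $F$ are written into a copy of the cost table and undone afterwards, so that each $c'(i,j)$ is available in constant time. A run has at most $s^5$ phases and makes at most $2ns^5\le n^2$ calls of *quantile*. These calls are all accurate with probability at least $1-n^{-3}$.

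**Lemma 5.1-** *Let $Y$ be the number of arcs scanned by requests in a run of Lazy_Dual. If all calls of quantile are accurate, the run takes $\tilde O(n^2/s+|X|+Y)$ time. In every case it takes $\tilde O(n^2s^3)$ time.*

Proof:

The calls of *quantile*, the updates of the levels, and the insertion and removal of requests take $ns^{O(1)}$ time. Each scan takes $O(\log n)$ time. The terms $n^{3/2}$ of Lemma 3.4 add up to $O(s^5n^{3/2})=O(n^2/s)$.

Assume that all the calls are accurate. A node enters $K$ only when its level increases, so the sets $K$ have total size at most $sn$. When $near(i)$ is built, its members satisfy $\theta(i,j)\le\rho(i,h(i))<z$. By (i), there are at most $3n/s^4$ of them. The calls of *report* in the openings thus cost

$$\tilde O\Big(sn\cdot\frac{n}{s^2}+s^2\cdot sn\cdot\frac{n}{s^4}\Big)=\tilde O(n^2/s).$$

The sets $I$ are disjoint, and by (i) the closings list at most $3n^2/s^4$ arcs in all. They therefore cost $\tilde O(n^2/s^2)$.

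The links scan at most $|X|+|F|+n(\lceil n/s\rceil+3n/s^4)$ arcs, and the requests scan $Y$ arcs. This proves the first bound.

For the second bound, repeat the count using $|near(i)|\le n$, $|X|\le n^2$ and $Y\le2n^2$, and the fact that the closings list at most $n^2$ arcs. ♦

Both theorems below begin with the same preparation: sort the stars, draw $M_0$, and compute $\theta$ and $X$. This takes $n^2s^{O(1)}=n^22^{O(\sqrt{\log n})}$ time. When only the root varies, all the stores can be made in advance as well.

**Theorem 5.1-** *Let $G$ be a directed graph with $n$ nodes, real arc lengths and a given dual feasible vector. After a randomized preprocessing which takes $n^22^{O(\sqrt{\log n})}$ time, Lazy_Dual finds a shortest path tree of $G$ for any given root in $n^2/2^{\Omega(\sqrt{\log n})}$ expected time. The tree is always correct.*

Proof:

Draw the perturbation $\xi$ once, and use it for all roots. Let $q_r$ be the profile for root $r$, with no other tolls and with $F=\emptyset$. By Property 4.1, all $n$ profiles are admissible with probability at least $1-n^{-3}$. After the common preparation, repeat the following round.

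1. Draw $\Theta(s^5\log n)$ arcs independently and uniformly. From each of their endpoints, run Dijkstra's algorithm on the reversed graph with the perturbed costs. This gives $q_r(i,j)$ for every sampled arc and every root $r$.
2. For each $r$, estimate $Z(q_r)$ as $n^2$ times the fraction of the sampled arcs which $q_r$ hits.
3. If no estimate exceeds $2n^2/s^5$, stop. Otherwise choose a root whose estimate does, compute its profile by Dijkstra's algorithm, and offer it. Stop if the offer is rejected.

By Lemma 3.2 there are at most $s^{30}+1$ rounds. Including the stores, they take $\tilde O(n^2s^{60})$ time.

Consider one root in one round. If $Z(q_r)\le n^2/s^5$, its estimate exceeds $2n^2/s^5$ with probability at most $n^{-5}$. If $Z(q_r)>3n^2/s^5$, its estimate fails to exceed $2n^2/s^5$ with probability at most $n^{-5}$. Both facts follow from Chernoff bounds, for a suitable constant in the sample size.

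Hence, with probability $1-O(n^{-3})$, neither error ever occurs, all profiles are admissible, and $M_0$ is good. In that case no offer is rejected, and at the end $Z(q_r)\le3n^2/s^5$ for every root simultaneously. Lemma 3.3 also gives $|X|\le3n^2/s$.

By Lemmas 4.2 and 5.1, a run with accurate calls then takes $\tilde O(n^2/s)$ time. All the failure events together have probability $O(n^{-3})$, and no run takes more than $\tilde O(n^2s^3)$ time. The expected time is thus $\tilde O(n^2/s)=n^2/2^{\Omega(\sqrt{\log n})}$. Correctness follows from Lemma 4.1. ♦

For general instances, the stores are made as the instances arrive.

**Theorem 5.2-** *Let $G$ be as in Theorem 5.1. Consider $k$ instances, each consisting of a root, non-negative node tolls, and at most $n^{3/2}$ changes to the arcs of $G$ which keep the given dual vector feasible. They can be solved online in total expected time*

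$$n^2\,2^{O(\sqrt{\log n})}+k\,n^2/2^{\Omega(\sqrt{\log n})},$$

*preprocessing included. The answers are always correct, and each instance may depend on the preceding answers.*

Proof:

After the common preparation, solve each instance by *Lazy_Dual*, with a fresh perturbation and fresh samples. If the requests scanned more than $3n^2/s$ arcs, offer the profile of the instance.

Call a run *regular* if its profile is admissible and all its calls of *quantile* are accurate. Whatever happened before, a run is regular with probability $1-O(n^{-3})$. Assume that $M_0$ is good. This property concerns all separable matrices at once, so the choice of the instances cannot affect it.

A regular run with $Y\le3n^2/s$ takes $\tilde O(n^2/s)$ time, by Lemmas 3.3 and 5.1.

In a regular run with $Y>3n^2/s$, Lemma 4.2 gives $Z(q)>n^2/s^5$, so the offer is a store. By Lemma 3.2 there are at most $s^{30}$ such runs. These runs and all the stores take $\tilde O(n^2s^{60})$ time.

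Any run, together with the test in its offer, takes $\tilde O(n^2s^3)$ time. The irregular runs, and the event that $M_0$ is not good, therefore add only $O(n^{-3})\cdot k\cdot\tilde O(n^2s^3)$ to the expected time. ♦

**Corollary 5.1-** *Let $Q$ be a real $n\times n$ matrix. For $k$ real vectors $x$ arriving online, the products $y(j)=\min_i\,(x(i)+Q(i,j))$ can be computed exactly within the expected time of Theorem 5.2.*

Proof:

Take a root, a node for each row, and a node for each column. Join the root to each row by an arc of length 0, and join row $i$ to column $j$ by an arc of length $Q(i,j)-\min Q$. The vector $\pi=0$ is feasible. Given $x$, place the toll $x(i)-\min x$ on row $i$. The distance of column $j$ is then $y(j)-\min x-\min Q$. ♦

Boolean matrix-vector products are a special case of the corollary. Replacing the second term of Theorem 5.2 by $kn^2/2^{\omega(\sqrt{\log n})}$ would therefore improve on the Boolean bound of Larsen and Williams. Replacing it by $O(kn^{2-\delta})$, for a fixed $\delta>0$, would refute the online matrix-vector conjecture of Henzinger et al. (2015).
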